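# Optimal Bicriteria Approximation for the $k$-Submodular Cover Problem with Linear Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $k$-Submodular Cover ($\mathsf{kSC}$) problem, which asks for a smallest solution whose monotone $k$-submodular utility reaches a threshold $T$. Known bicriteria algorithms guarantee utility at most $T/2$ and use superlinearly many queries. We determine the optimal trade-off between size and utility for every $k\ge2$. For any $\beta,\epsilon>0$, our randomized algorithm uses $O_\epsilon(nk)$ queries and returns a solution of size at most $\lceil\beta\,\mathsf{opt}\rceil$ and utility at least $(\alpha_k(\beta)-\epsilon)T$, where
$$\alpha_k(\beta)=\min\Big\{1-\mathrm e^{-\beta},\ \frac{k}{2k-1}\Big(1-(1-\beta)_+^{\,2-1/k}\Big)\Big\}.$$
Exceeding $\alpha_k(\beta)$ by a constant requires exponentially many queries, and every constant bicriteria ratio requires $\Omega(nk)$ queries.

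**Keywords:** Bicriteria approximation · Query complexity · $k$-Submodular Cover.

## 1 Introduction

A $k$-submodular function describes diminishing returns when each selected element receives one of $k$ types, as in multi-topic influence propagation and multi-type sensor placement [12]. For a ground set $V$ of size $n$, a **$k$-set** is a tuple $\mathbf x=(X_1,\dots,X_k)$ of disjoint subsets of $V$. Its size is $|\mathbf x|=\sum_i|X_i|$, and $(k+1)^V$ denotes the family of all $k$-sets. A function $f:(k+1)^V\to\mathbb R_+$ is *$k$-submodular* if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)\quad\text{for all }\mathbf x,\mathbf y.$$
Here the $i$-th sets of $\mathbf x\sqcap\mathbf y$ and $\mathbf x\sqcup\mathbf y$ are $X_i\cap Y_i$ and $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$.

**Definition 1 ($\mathsf{kSC}$ problem).** Given a monotone $k$-submodular $f$ and a threshold $0<T\le\max f$, find a $k$-set $\mathbf x$ of minimum size with $f(\mathbf x)\ge T$. The minimum size is denoted by $\mathsf{opt}$.

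Nguyen, Tran, Giang and Pham [11] proposed the $\mathsf{FastSG}$ algorithm. Their main theorem gives utility $(1-\delta)T/2$ with size $(1+\epsilon)\ln(1/\delta)\,\mathsf{opt}$, and they asked whether a better bicriteria ratio exists. The algorithms in Table 1 all stop at utility $T/2$. To our knowledge, the size needed for a given fraction of $T$ was not known.

**Table 1.** Algorithms for monotone $\mathsf{kSC}$. Accuracy parameters and failure probabilities are constants, and sizes are rounded up.

| Reference | Size$/\mathsf{opt}$ | Utility$/T$ | Query complexity |
|---|---|---|---|
| Streaming (Pham et al., see [11, 16]) | $\frac{1-\delta^2}{2\delta}$ | $\frac{1-\delta}2$ | $O(nk\log n)$ |
| $\mathsf{FastSG}$ [11] | $(1+\epsilon)\ln\frac1\delta$ | $\frac{1-\delta}2$ | $O(nk\log^3n)$ |
| Extended Greedy (see [9]) | $\frac12(1+\ln\frac1\delta)$ | $\frac{1-\delta}2$ | $O(n^2k)$ |
| Greedy [12], stopped at $T/2$ | $1$ | $\frac12$ | $O(nk\cdot\mathsf{opt})$ |
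| **$\mathsf{LinCG}$ (Theorem 2)** | any $\beta>0$ | $\alpha_k(\beta)-\epsilon$ | $O(nk)$ |
| Lower bound (Theorem 3) | any $\beta>0$ | $\alpha_k(\beta)+\epsilon$ | $\mathrm e^{\Omega(n)}$ |
| Lower bound (Theorem 4) | $O(1)$ | $\Omega(1)$ | $\Omega(nk)$ |

**Our contribution.** We give an algorithm, $\mathsf{LinCG}$, that attains the whole curve $\alpha_k$ up to $\epsilon$. We also prove that both the curve and the query complexity are optimal. In particular:

- For fixed $k$ and $\delta$, the utility $(1-\delta)T/2$ of [11] is reached with $\lceil(1-\sqrt\delta)\,\mathsf{opt}\rceil$ elements, because $\alpha_k(\beta)>\beta-\beta^2/2$ on $(0,1]$. The factor $1-\sqrt\delta$ is below both $1$ and $\frac12\ln\frac1\delta$.
- For utility $T/2$, the threshold size ratio is $\max\{\ln2,\,1-(2k)^{-k/(2k-1)}\}$. This is about $0.693$ for $k=3$ and $0.722$ for $k=5$.
- Utility $(\frac k{2k-1}-\epsilon)T$ is reached with at most $\mathsf{opt}$ elements if $k\ge3$, and with $\lceil\ln3\cdot\mathsf{opt}\rceil$ elements if $k=2$.

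The results are theoretical. The query complexity depends on $1/\epsilon$ through a polynomial of large degree, which we have not optimized.

**Additional Related Works.** Chen and Crawford [5] gave fast bicriteria algorithms for $k=1$. Wang et al. [16] studied $\mathsf{kSC}$ with costs in the streaming model, and Li et al. [9] added a matroid constraint. Li et al. also describe the Extended Greedy algorithm of Nguyen et al. and a companion algorithm, FBi, with $O(nk\log n)$ queries.

For monotone $k$-submodular maximization, the ratio $1/2$ is known under size [12], matroid [14] and knapsack [15] constraints. Without constraints, Iwata, Tanigawa and Yoshida [8] obtained $k/(2k-1)$, and Chen [4] proved it optimal. Our rule for choosing positions extends the key inequality of [8]. Our exponential lower bound evaluates Chen's hard function at smaller sizes and combines it with a hidden-set instance in the style of Nemhauser and Wolsey [10].

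The closest work in technique is by Aggarwal [1], whose ratios for non-monotone objectives exceed $1/2$ only when the budget is a large fraction of $n$. Like that paper, we follow Pedramfar and Aggarwal [13]: we bound the optimum by the algorithm's value plus a linear term, and control that term by online learning. Our regularizer comes from the semi-bandit algorithm of Audibert, Bubeck and Lugosi [2], and our rounding from [3, 18]. Random clocks are used in a different way in [7]. The new ingredients are the clock rates that give the exact curve (Lemmas 4 and 5) and the method for locating $\mathsf{opt}$ with linearly many queries (Lemmas 7 and 8).

**Organization.** Section 2 fixes notation and basic tools. Section 3 gives the algorithms and their analysis. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

Throughout, $k\ge2$, $q=1-1/k$, $c=1+q\in[3/2,2)$ and $(x)_+=\max\{x,0\}$. Thus
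$$\alpha_k(\beta)=\min\{1-\mathrm e^{-\beta},\ (1-(1-\beta)_+^c)/c\}.$$
Both branches are nondecreasing and $1$-Lipschitz, and $\alpha_k(\beta)=1/c$ for $\beta\ge2$.

**$k$-set notions.** We write $supp(\mathbf x)=\bigcup_iX_i$. The *position* $\mathbf x(e)$ equals $i$ if $e\in X_i$, and $0$ if $e\notin supp(\mathbf x)$. The empty $k$-set is $\mathbf 0$, and $\mathbf x\sqsubseteq\mathbf y$ means $X_i\subseteq Y_i$ for all $i$. The $k$-set $\mathbf s\triangleleft\mathbf x$ agrees with $\mathbf s$ on $supp(\mathbf s)$ and with $\mathbf x$ elsewhere.

**$k$-submodular function.** As in [11], $f$ is given by a value oracle and $f(\mathbf 0)=0$. For $e\notin supp(\mathbf x)$, let $\Delta_{(e,i)}f(\mathbf x)$ be the gain from inserting $e$ in position $i$. The function is *monotone* if all these gains are nonnegative. By [17], a monotone function is $k$-submodular if and only if it is *orthant submodular*:
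$$\Delta_{(e,i)}f(\mathbf x)\ge\Delta_{(e,i)}f(\mathbf y)\qquad(\mathbf x\sqsubseteq\mathbf y,\ e\notin supp(\mathbf y)).$$
Hence monotone $k$-submodularity is preserved by averaging, by truncation at a constant, and by the contraction
$$f_{\mathbf s}(\mathbf x)=f(\mathbf s\triangleleft\mathbf x)-f(\mathbf s).$$
Our algorithms replace $f$ by $\min\{f,T\}$. So $f\le T$, and a fixed optimal solution $\mathbf o$ has $f(\mathbf o)=T$.

**Bicriteria approximation algorithm.** A solution $\mathbf s$ is a *$(\beta,\alpha)$-bicriteria approximation* if $|\mathbf s|\le\lceil\beta\,\mathsf{opt}\rceil$ and $f(\mathbf s)\ge\alpha T$. The ceiling is unavoidable when $\beta<1$ and $\mathsf{opt}=1$. We count oracle queries and treat computations with real numbers as exact.

**Choosing positions.** The first lemma is the standard exchange argument of [8, 17].

**Lemma 1.** *Let $\mathbf s$ be built from $\mathbf 0$ by inserting $(e_1,i_1),(e_2,i_2),\dots$, and let $\mathbf s^j$ consist of the first $j$ pairs. For every $k$-set $\mathbf p$ with support $P$,*
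$$f(\mathbf p)\le f(\mathbf s)+f_{\mathbf s}(\mathbf p)+\sum_{j:\ e_j\in P,\ i_j\ne\mathbf p(e_j)}\Delta_{(e_j,\mathbf p(e_j))}f(\mathbf s^{j-1}).\tag{1}$$
*Moreover, $f_{\mathbf s}(\mathbf p)\le\sum_{e\in P\setminus supp(\mathbf s)}\Delta_{(e,\mathbf p(e))}f(\mathbf s)$.*

*Proof.* Put $\mathbf p^j=\mathbf s^j\triangleleft\mathbf p$. If $j$ does not occur in the sum, then $\mathbf p^{j-1}\sqsubseteq\mathbf p^j$, so the value does not fall. Otherwise, deleting $e_j$ from $\mathbf p^{j-1}$ gives a $k$-set $\mathbf y$ with $\mathbf s^{j-1}\sqsubseteq\mathbf y\sqsubseteq\mathbf p^j$. Then
$$f(\mathbf p^{j-1})-f(\mathbf p^j)\le\Delta_{(e_j,\mathbf p(e_j))}f(\mathbf y)\le\Delta_{(e_j,\mathbf p(e_j))}f(\mathbf s^{j-1}).$$
Summing gives (1). The last claim follows from orthant submodularity. ∎

**Lemma 2.** *Let $y\in\mathbb R_+^k$ and $\lambda\in[0,1]$.*

*(a) One can compute a distribution $\pi$ on $[k]$ such that*
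$$(1-\lambda\pi_i)\,y_i\le(1-\lambda/k)\sum_j\pi_jy_j\quad\text{for all }i.\tag{2}$$

*(b) Suppose each $y_i$ is available only through independent samples in $[0,m]$ with mean $y_i$. For $\xi\in(0,1/2]$, $O(k\xi^{-3})$ samples suffice to draw a position whose distribution satisfies (2) with additive error $3\xi m$.*

*Proof.* (a) If $\lambda=0$ or at most one $y_i$ is positive, put all mass on a largest coordinate. Otherwise set $\pi_i=(1-\theta/y_i)_+/\lambda$, with $\pi_i=0$ when $y_i=0$. By continuity, some $\theta>0$ makes these numbers sum to $1$. The left side of (2) is then $\min\{y_i,\theta\}$. By convexity of $x/(1-\lambda x)$,
$$\sum_j\pi_jy_j=\theta\sum_j\frac{\pi_j}{1-\lambda\pi_j}\ge\frac{\theta}{1-\lambda/k}.$$

(b) Scale so that $m=1$. If $k\le1/\xi$, let $\hat y_i$ be the average of $\lceil\xi^{-3}\rceil$ samples. Then $\mathbb E\|\hat y-y\|_\infty\le\sqrt{k\xi^3}\le\xi$. Applying (a) to $\hat y$ and taking expectations gives error at most $2\xi$.

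If $k>1/\xi$, use median elimination [6]. With $O(k\xi^{-2}\log(1/\xi))$ samples, it returns an index $I$ with $y_I\ge\max_iy_i-\xi$ with probability at least $1-\xi$. Therefore $\max_iy_i\le\mathbb Ey_I+2\xi\le(1-\lambda/k)\mathbb Ey_I+3\xi$. ∎

A **balanced insertion** of $e$ into $\mathbf s$ draws the position from Lemma 2(a) with $\lambda=1$ and $y_i=\Delta_{(e,i)}f(\mathbf s)$. Its expected gain $\bar y$ satisfies $(1-\pi_i)y_i\le q\bar y$, which is the inequality used in [8]. Since $\pi_iy_i\le\bar y$, we also have $\bar y\ge\frac12\max_iy_i$.

**Lemma 3.** *Let $\mathbf s$ be built from $\mathbf 0$ by balanced insertions. The next element and the decision to stop may depend on the past and on independent randomness. Then every fixed $\mathbf p$ satisfies $f(\mathbf p)\le\mathbb E[cf(\mathbf s)+f_{\mathbf s}(\mathbf p)]$.*

*Proof.* Condition on the history just before the $j$-th position is drawn. The expected $j$-th term of the sum in (1) is at most $q$ times the expected $j$-th gain. So the sum has expectation at most $q\,\mathbb Ef(\mathbf s)$. ∎

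## 3 Optimal Stochastic Approximation Algorithm

We begin with $\mathsf{CGOpt}$, which is given a guess $B$ of the optimal size. We then obtain $\mathsf{LinCG}$ by showing that a constant number of guesses is enough.

### 3.1 $\mathsf{CGOpt}$ Algorithm

$\mathsf{CGOpt}$ receives a real number $B\in[1,n]$, a size ratio $\beta\in(0,2]$, and an accuracy $\gamma\in(0,1/2]$ with $\gamma<\alpha_k(\beta)$. It uses the parameters
$$\alpha=\alpha_k(\beta)-\gamma,\quad M=\frac T{\gamma^2B},\quad N=\lceil\gamma^{-3}\rceil,\quad m=\frac MN,\quad\xi=\gamma^3,\quad R=\Big\lceil\frac n{\gamma^6B}\Big\rceil,\quad\eta=\frac1{m\sqrt R}.$$

The algorithm first collects the elements of large gain in a $k$-set $\mathbf s_0$. After this, all marginal gains of $g=f_{\mathbf s_0}$ are at most $M$.

Next it splits every element into $N$ copies, so that solution sizes concentrate even when $B$ is small. Let $U=V\times[N]$. For a $k$-set $\mathbf x$ on $U$ and $\sigma\in[N]^V$, put $\mathbf x_\sigma(e)=\mathbf x((e,\sigma_e))$. Define
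$$h(\mathbf x)=\mathbb E_\sigma\,g(\mathbf x_\sigma)\qquad(\sigma\text{ uniform}).$$
We use three facts about $h$.

- **Structure.** As an average of monotone $k$-submodular functions, $h$ is monotone and $k$-submodular. Taking all copies of the pairs in $\mathbf o$ gives a $k$-set $\tilde{\mathbf o}$ of size $N\,\mathsf{opt}$ with $h(\tilde{\mathbf o})=g(\mathbf o)$.
- **Sampling.** We have $\Delta_{((e,l),i)}h(\mathbf x)=\frac1N\mathbb E[\Delta_{(e,i)}g(\mathbf x_\sigma)\mid\sigma_e=l]$. So two queries give an unbiased sample of this gain in $[0,m]$.
- **Rounding.** Without queries, one can draw a $k$-set $\mathsf{Round}(\mathbf x)$ on $V$ of size at most $\lceil|\mathbf x|/N\rceil$ with $\mathbb E\,g(\mathsf{Round}(\mathbf x))\ge h(\mathbf x)$.

For the last fact, let $p_e$ be the fraction of the copies of $e$ used by $\mathbf x$. As in [18], give each $e$ with $p_e>0$ the position of a uniformly random used copy, independently. With these positions fixed, $g$ is a submodular set function. Randomized pipage rounding [3] produces, without queries, a set of size at most $\lceil\sum_ep_e\rceil$. Its expected value is at least that of including each $e$ independently with probability $p_e$. Averaged over the positions, the latter value is $h(\mathbf x)$.

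The main loop learns a weight for each copy, within the region
$$Z=\Big\{z\in[\gamma B/n,1]^U:\ \sum_ez_e\le(1+\gamma)NB\Big\}.$$
Each round samples about $\beta NB$ copies at most, using random clocks, and inserts them in the order in which the clocks ring. It then updates the weights from the observed gains. The update uses $D(u,z)=\sum_e(\sqrt{u_e}-\sqrt{z_e})^2/\sqrt{z_e}$, the Bregman divergence of $-2\sum_e\sqrt{z_e}$.

> **Algorithm 1: $\mathsf{Clock}(z)$**
>
> 1. Set $\mathbf x\leftarrow\mathbf 0$ and $w\leftarrow0\in\mathbb R^U$.
> 2. Independently for each $e\in U$, draw $t_e\in[0,\alpha]\cup\{\infty\}$ with $\Pr[t_e>t]=\exp(-\int_0^t\rho_e)$ for $t\le\alpha$, where
> $$\rho_e(t)=\frac{z_e}{1-(1+qz_e)(\alpha-t)}.$$
> 3. For each $e$ with $t_e\le\alpha$, in increasing order of $t_e$:
>    - Set $v_e\leftarrow\alpha-t_e$, $A_e\leftarrow v_e+1/\rho_e(t_e)$ and $\lambda_e\leftarrow v_e/A_e$.
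>    - Draw $i_e$ by Lemma 2(b), with $\lambda=\lambda_e$ and $y_i=\Delta_{(e,i)}h(\mathbf x)$.
>    - Draw a fresh sample $\hat d_e$ of $d_e=\Delta_{(e,i_e)}h(\mathbf x)$.
>    - Set $w_e\leftarrow(1-v_e)\hat d_e/z_e$ and insert $(e,i_e)$ into $\mathbf x$.
> 4. Return $(\mathbf x,w)$.

> **Algorithm 2: Clock Greedy with Guessed $\mathsf{opt}$, $\mathsf{CGOpt}(B,\beta,\gamma)$**
>
> 1. Set $\mathbf s_0\leftarrow\mathbf 0$. For each $e\in V$, if $\max_i\Delta_{(e,i)}f(\mathbf s_0)>M$, add $e$ to $\mathbf s_0$ by a balanced insertion.
> 2. Define $g$ and $h$ as above. Set $z^1_e\leftarrow B/n$ for all $e\in U$.
> 3. For $j=1,\dots,R$:
>    - $(\mathbf x^j,w^j)\leftarrow\mathsf{Clock}(z^j)$.
>    - $\mathbf s_j\leftarrow\mathbf s_0\triangleleft\mathsf{Round}(\mathbf x^j)$.
>    - $z^{j+1}\leftarrow\arg\max_{z\in Z}\{\eta\langle w^j,z\rangle-D(z,z^j)\}$.
> 4. Return the best of $\mathbf s_1,\dots,\mathbf s_R$ with size at most $\lceil(\beta+4\gamma)B\rceil$, or $\mathbf 0$ if there is none.

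The rates $\rho_e$ are positive and bounded because $\alpha<1/c$. We first bound the probability that a copy is sampled. The two branches of $\alpha_k$ arise from the extreme cases $z_e\to0$ and $z_e=1$.

**Lemma 4.** *In Algorithm 1, $\Pr[t_e\le\alpha]\le\beta z_e$ for every $e$.*

*Proof.* Write $z=z_e$. We may assume $\beta z<1$. The probability equals $1-\exp(-zL(z))$, where
$$L(z)=\int_0^\alpha\frac{dv}{1-(1+qz)v}=\int_0^b\frac{dr}{(q+r)(1-zr)},\qquad b=\frac{q\alpha}{1-\alpha}<1.$$
The second form uses the substitution $r=qv/(1-v)$. Since $-\ln(1-\beta z)=z\int_0^\beta\frac{dr}{1-zr}$, it suffices to prove
$$K(z):=\int_0^{\max\{b,\beta\}}\frac{\omega(r)}{1-zr}\,dr\ge0,\qquad\text{where }\omega(r)=\mathbb 1[r\le\beta]-\frac{\mathbb 1[r\le b]}{q+r}.$$

As $\alpha\le1-\mathrm e^{-\beta}$, we have $K(0)=\beta+\ln(1-\alpha)\ge0$. Let $a=\min\{1/k,b\}$. The function $\omega$ is negative on $[0,a)$, nonnegative on $(a,\beta]$, and nonpositive beyond $\beta$. In particular, $K(0)\ge0$ forces $a<\beta$.

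*Case $\beta\ge1$.* The integral runs over $[0,\beta]$, where $1/(1-zr)$ is positive and increasing. The sign pattern gives $K(z)\ge K(0)/(1-za)\ge0$.

*Case $\beta<1$.* The second branch of $\alpha_k$ gives $1-c\alpha\ge(1-\beta)^c$. Hence
$$K(1)=-\ln(1-\beta)+\tfrac1c\ln(1-c\alpha)\ge0.$$
Write $\frac1{1-zr}=\phi(\frac1{1-r})$ with $\phi(u)=\frac u{(1-z)u+z}$. On $[0,\infty)$, the function $\phi$ is concave and increasing, with $\phi(0)=0$. So its secant $\kappa_0+\kappa_1u$ through $u=\frac1{1-a}$ and $u=\frac1{1-\beta}$ has $\kappa_0,\kappa_1\ge0$. By concavity,
$$\frac1{1-zr}-\kappa_0-\frac{\kappa_1}{1-r}$$
is nonnegative on $[a,\beta]$ and nonpositive on the rest of $[0,1)$. Its product with $\omega$ is therefore nonnegative. Integrating yields $K(z)\ge\kappa_0K(0)+\kappa_1K(1)\ge0$. ∎

The next lemma is the main step. It says that a round either has good value or reveals a direction that moves $z$ towards the optimum.

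**Lemma 5.** *For every $z\in Z$ and every $k$-set $\mathbf p$ on $U$ with support $P$, the output of Algorithm 1 satisfies*
$$\alpha\,h(\mathbf p)\le\mathbb E\big[h(\mathbf x)+\langle w,\mathbb 1_P-z\rangle\big]+3\beta\xi m|P|.$$

*Proof.* Give each copy an independent random seed for all choices made during its insertion. Let $\mathbf x_t$ be the solution at time $t$. For $e\in P$, let $y_e(t)$ be the marginal gain of $(e,\mathbf p(e))$ at time $t$ in the run where $e$ is omitted. That run agrees with the real one before $t_e$, and the function $y_e(\cdot)$ is independent of $t_e$.

Almost surely, Lemma 1 gives for all $t\in[0,\alpha]$
$$h(\mathbf p)\le h(\mathbf x_t)+\sum_{e\in P}\Big(\mathbb 1[t_e\le t,\ i_e\ne\mathbf p(e)]\,y_e(t_e)+\mathbb 1[t_e>t]\,y_e(t)\Big).\tag{3}$$
We integrate (3) over $[0,\alpha]$ and take expectations. The first term becomes
$$\mathbb E\sum_{e\in supp(\mathbf x)}v_ed_e=\mathbb E\Big[h(\mathbf x)-\sum_{e\in supp(\mathbf x)}(1-v_e)d_e\Big]=\mathbb E[h(\mathbf x)-\langle w,z\rangle].\tag{4}$$

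Now fix $e\in P$. On $[0,\alpha]$, the density of $t_e$ is $\rho_e(t)\Pr[t_e>t]$. By independence,
$$\mathbb E\int_0^\alpha\mathbb 1[t_e>t]\,y_e(t)\,dt=\mathbb E\Big[\mathbb 1[t_e\le\alpha]\,\frac{y_e(t_e)}{\rho_e(t_e)}\Big].$$
Let $\pi$ be the distribution of $i_e$, given all clocks and the seeds of the other copies. The total contribution of $e$ to the integrated inequality is
$$C_e=\mathbb E\Big[\mathbb 1[t_e\le\alpha]\Big(v_e(1-\pi_{\mathbf p(e)})+\frac1{\rho_e(t_e)}\Big)y_e(t_e)\Big]=\mathbb E\big[\mathbb 1[t_e\le\alpha]\,A_e(1-\lambda_e\pi_{\mathbf p(e)})\,y_e(t_e)\big].$$
By the choice of $\rho_e$,
$$A_e=\frac{1-v_e+z_ev_e/k}{z_e}\le\frac1{z_e},\qquad A_e\Big(1-\frac{\lambda_e}k\Big)=\frac{1-v_e}{z_e}.$$
Lemmas 2(b) and 4 now give
$$C_e\le\mathbb E\Big[\mathbb 1[t_e\le\alpha]\,\frac{(1-v_e)d_e+3\xi m}{z_e}\Big]\le\mathbb Ew_e+3\beta\xi m.$$
Summing over $P$ and adding (4) proves the lemma. ∎

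The linear term is small on average. The proof is the usual mirror ascent analysis, as in [2].

**Lemma 6.** *Conditioned on $\mathbf s_0$, every $u\in Z$ satisfies $\frac1R\sum_{j=1}^R\mathbb E\langle w^j,u-z^j\rangle\le9\gamma T$.*

*Proof.* Write $w,z,z'$ for $w^j,z^j,z^{j+1}$. First-order optimality of $z'$ and the three-point identity for Bregman divergences give
$$\eta\langle w,u-z\rangle\le D(u,z)-D(u,z')+\big[\eta\langle w,z'-z\rangle-D(z',z)\big].\tag{5}$$
Since $w_e\le m/z_e$, we have $\eta w_e\sqrt{z_e}\le(R\gamma B/n)^{-1/2}\le\gamma^{5/2}\le1/2$. Put $x=\sqrt{z'_e}-\sqrt{z_e}$. Coordinate $e$ contributes to the bracket in (5) the amount
$$\eta w_e(2x\sqrt{z_e}+x^2)-\frac{x^2}{\sqrt{z_e}}\le2\eta w_ex\sqrt{z_e}-\frac{x^2}{2\sqrt{z_e}}\le2\eta^2w_e^2z_e^{3/2}.$$
Lemma 4 gives $\mathbb E[w_e^2\mid z]\le2m^2/z_e$, and Cauchy–Schwarz gives $\sum_e\sqrt{z_e}\le\frac32N\sqrt{nB}$. So the bracket has expectation at most $6\eta^2m^2N\sqrt{nB}$. Also,
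$$D(u,z^1)\le\sum_e\Big(u_e\sqrt{n/B}+\sqrt{B/n}\Big)\le3N\sqrt{nB}.$$
Summing (5) over $j$ and dividing by $\eta R$ bounds the average by
$$N\sqrt{nB}\Big(\frac3{\eta R}+6\eta m^2\Big)=9M\sqrt{nB/R}\le9\gamma T.\qquad∎$$

We can now state the guarantee of Algorithm 2.

**Theorem 1.** *Algorithm 2 makes $O(nk\gamma^{-18})$ queries in expectation and returns $\mathbf s$ with $|\mathbf s|\le\lceil(\beta+4\gamma)B\rceil$. If $B\ge\mathsf{opt}$, then $\mathbb Ef(\mathbf s)\ge(\alpha_k(\beta)-21\gamma)T$.*

*Proof.* *Queries.* Line 1 uses $O(nk)$ queries and line 4 uses at most $R$. By Lemma 4, a round inserts at most $\beta(1+\gamma)NB\le3NB$ copies in expectation. Each costs $O(k\gamma^{-9})$ queries, and $RNB=O(n\gamma^{-9})$.

*Utility.* Let $P=supp(\tilde{\mathbf o})$. Set $u_e=1$ on $P$ and $u_e=\gamma B/n$ elsewhere. Then $u\in Z$, and $\langle w^j,\mathbb 1_P\rangle\le\langle w^j,u\rangle$ because $w^j\ge0$. The error term of Lemma 5 is at most $6\xi MB=6\gamma T$.

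Let $j$ be uniform in $[R]$. Lemmas 5 and 6 give $\mathbb E[h(\mathbf x^j)\mid\mathbf s_0]\ge\alpha g(\mathbf o)-15\gamma T$. By the rounding property, the inequality $\alpha c\le1$, and Lemma 3,
$$\mathbb Ef(\mathbf s_j)\ge\mathbb E[f(\mathbf s_0)+\alpha f_{\mathbf s_0}(\mathbf o)]-15\gamma T\ge(\alpha-15\gamma)T.$$

*Size.* Each insertion in line 1 has conditional expected gain at least $M/2$, and the total gain is at most $T$. Hence $\mathbb E|\mathbf s_0|\le2\gamma^2B$, and $\Pr[|\mathbf s_0|>\gamma B]\le2\gamma$.

Given $z^j$, the size $|\mathbf x^j|$ is a sum of independent indicators. Its mean is at most $(\beta+2\gamma)NB$ and its variance is at most $3NB$. By Chebyshev's inequality, it exceeds $(\beta+3\gamma)NB$ with probability at most $3/(\gamma^2NB)\le3\gamma$.

Since $|\mathbf s_j|\le\lceil|\mathbf s_0|+|\mathbf x^j|/N\rceil$, the candidate $\mathbf s_j$ passes the size test with probability at least $1-5\gamma$. As $f\le T$, the output has expected value at least $(\alpha-20\gamma)T$. ∎

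### 3.2 $\mathsf{LinCG}$ Algorithm

Trying every scale of $B$ would cost a factor $\log n$. Instead, we first build a solution of utility about $T/c$ and size $O_\gamma(\mathsf{opt})$. Either it is already small enough, or its size determines $\mathsf{opt}$ up to a constant factor.

This solution is assembled from calls to $\mathsf{Probe}$, which finds a small set of noticeable value without knowing the relevant scale. After accepting a gain $y$, it rejects gains up to $2y$ for a time proportional to $y$. This stops a long run of small gains from saturating the function.

> **Algorithm 3: $\mathsf{Probe}(g,\tau)$**
>
> 1. Set $\mathbf x\leftarrow\mathbf 0$, the level $y\leftarrow0$, and the deadline $d\leftarrow0$.
> 2. For $j=1,\dots,n$:
>    - If $j>d$, set $y\leftarrow0$.
>    - Draw $e\in V$ uniformly.
>    - If $e\notin supp(\mathbf x)$ and $y'=\max_i\Delta_{(e,i)}g(\mathbf x)>2y$, insert $e$ in a best position, record its gain $y'$, and set $y\leftarrow y'$ and $d\leftarrow j+\lfloor y'n/\tau\rfloor$.
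> 3. Return a smallest $A\subseteq supp(\mathbf x)$ whose recorded gains sum to at least $\tau/2$, if one exists.

**Lemma 7.** *Let $g\le12\tau$ be monotone and $k$-submodular with $g(\mathbf 0)=0$. Algorithm 3 uses $O(nk)$ queries, and any returned set is the support of a $k$-set of value at least $\tau/2$. If $g(\mathbf o)=12\tau$, then with probability at least $1/25$ it returns a set of size at most $\mathsf{opt}$.*

*Proof.* The query bound is immediate. By orthant submodularity, the restriction of $\mathbf x$ to $A$ has value at least the sum of its recorded gains.

Let $\theta=\tau/\mathsf{opt}$. Call an insertion *heavy* if its gain is at least $\theta$, and let $G_j$ be the total heavy gain in the first $j$ steps. Call step $j$ *open* if $G_{j-1}<\tau/2$ and the level used in that step is below $\theta$.

We claim that $g(\mathbf x)\le4\tau$ at the start of an open step. All gains so far are below $\tau$. Divide the insertions into chains, starting a new chain at each insertion made at level $0$. Gains more than double along a chain, so its total is at most twice its last gain.

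Consider a chain other than the latest one, with last gain $y'$. Its last insertion and the following steps up to the deadline occupy $1+\lfloor y'n/\tau\rfloor\ge y'n/\tau$ steps. These intervals are disjoint, so the last gains of such chains sum to at most $\tau$. Including the latest chain gives $g(\mathbf x)\le2(\tau+\tau)$, as claimed.

Because best positions are used, the sum in (1) is at most $g(\mathbf x)$. At an open step, Lemma 1 therefore gives
$$\sum_{e\in supp(\mathbf o)\setminus supp(\mathbf x)}\max_i\Delta_{(e,i)}g(\mathbf x)\ge12\tau-2g(\mathbf x)\ge4\tau.$$
Terms below $2\theta$ contribute at most $2\tau$. Each remaining element, if drawn, causes a heavy insertion. So an open step increases $G$ by at least $2\tau/n$ in conditional expectation.

Let $p=\Pr[G_n<\tau/2]$. On this event, at most $G_nn/\tau<n/2$ steps have level at least $\theta$, so at least $n/2$ steps are open. Since $G_n\le12\tau$ always,
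$$p\tau\le\mathbb EG_n\le p\tau/2+12\tau(1-p).$$
Thus $p\le24/25$. Finally, if $G_n\ge\tau/2$, then at most $\mathsf{opt}$ heavy insertions suffice in line 3, because any $\mathsf{opt}$ of them have total gain at least $\tau$. ∎

For the main algorithm we may assume $\beta\le2$, since $\alpha_k$ is constant beyond $2$. We may also assume $\epsilon<\alpha_k(\beta)$, since otherwise $\mathbf 0$ is a valid answer. Put $\gamma=\epsilon/30$ and $J=\lceil48/\gamma^2\rceil$. Call $\mathbf s$ **good** if $f(\mathbf s)\ge(\alpha_k(\beta)-\epsilon)T$.

> **Algorithm 4: One trial of $\mathsf{LinCG}$**
>
> 1. Set $\mathbf s\leftarrow\mathbf 0$ and record it.
> 2. Repeat for $J$ phases:
>    - Run $\mathsf{Probe}(\min\{f_{\mathbf s},\gamma T\},\gamma T/12)$ independently $\lceil25\ln(J/\gamma)\rceil$ times.
>    - If any set is returned, add the elements of a smallest one to $\mathbf s$ by balanced insertions. Record $\mathbf s$.
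> 3. If no recorded solution is good, end the trial. Otherwise let $\ell$ be the smallest size of a good one.
> 4. For $i=0,\dots,\lceil\log_{1+\gamma}(J/\beta)\rceil$, let $B$ be $(1+\gamma)^i\ell/J$ clipped to $[1,n]$, and record $\mathsf{CGOpt}(B,\beta-6\gamma,\gamma)$.

Elements of $supp(\mathbf s)$ have zero gain under $f_{\mathbf s}$, so $\mathsf{Probe}$ never returns them. By Theorem 1 and Lemma 7, the expected number of queries in a trial is at most some $Q=nk\cdot\mathrm{poly}(1/\gamma)$.

$\mathsf{LinCG}$ runs $\lceil2\gamma^{-2}\ln(1/\delta)\rceil$ independent trials and aborts any trial that exceeds $2Q/\gamma^2$ queries. It returns the smallest good solution recorded, or $\mathbf 0$ if there is none.

**Lemma 8.** *Lines 1–2 of Algorithm 4 record a random solution $\mathbf s^*$ with $|\mathbf s^*|\le J\,\mathsf{opt}$ and $\mathbb Ef(\mathbf s^*)\ge(1/c-2\gamma)T$.*

*Proof.* For the analysis, stop at the first of the following events, and let $\mathbf s^*$ be the current solution.

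1. A phase begins with $f_{\mathbf s}(\mathbf o)<\gamma T$.
2. The probes of a phase return no set of size at most $\mathsf{opt}$. We then stop before that phase's insertions.
3. All $J$ phases are completed.

Clearly $\mathbf s^*$ is recorded and $|\mathbf s^*|\le J\,\mathsf{opt}$. By Lemma 7 and a union bound, we stop by event 2 with probability at most $\gamma$.

In a completed phase, the chosen set is the support of some $\mathbf p$ with $f_{\mathbf s}(\mathbf p)\ge\gamma T/24$. Condition on the history before its insertions, and apply Lemma 3 to $f_{\mathbf s}$ and $\mathbf p$. The contraction term vanishes because all of $supp(\mathbf p)$ is inserted. So the expected gain of the phase is at least $\gamma T/48$.

The expected number of completed phases is thus at most $48/\gamma$. Hence we stop by event 3 with probability at most $48/(\gamma J)\le\gamma$.

It follows that $\mathbb Ef_{\mathbf s^*}(\mathbf o)\le3\gamma T$. Lemma 3 gives $c\,\mathbb Ef(\mathbf s^*)\ge(1-3\gamma)T$, and $c\ge3/2$ finishes the proof. ∎

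**Theorem 2.** *For every $k\ge2$, $\beta>0$ and $\epsilon,\delta\in(0,1)$, $\mathsf{LinCG}$ makes at most $nk\cdot\mathrm{poly}(1/\epsilon)\cdot\log(2/\delta)$ queries. With probability at least $1-\delta$, it returns a solution $\mathbf s$ with*
$$|\mathbf s|\le\lceil\beta\,\mathsf{opt}\rceil\qquad\text{and}\qquad f(\mathbf s)\ge(\alpha_k(\beta)-\epsilon)\,T.$$

*Proof.* The query bound follows from the abort rule. We use the fact that a random variable $Y\le T$ satisfies $\Pr[Y\ge aT]\ge\mathbb EY/T-a$ for $a\ge0$.

Consider a trial without aborting. Since $\alpha_k(\beta)\le1/c$, Lemma 8 shows that $\mathbf s^*$ is good with probability at least $\gamma$. In that case $\ell\le J\,\mathsf{opt}$. If $\ell\le\beta\,\mathsf{opt}$, the trial has already recorded a solution as required.

Otherwise $\ell/J\le\mathsf{opt}<\ell/\beta$, so some guess satisfies $\mathsf{opt}\le B\le(1+\gamma)\mathsf{opt}$. By Theorem 1, its output has size at most
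$$\lceil(\beta-2\gamma)(1+\gamma)\,\mathsf{opt}\rceil\le\lceil\beta\,\mathsf{opt}\rceil.$$
Its expected utility is at least $(\alpha_k(\beta-6\gamma)-21\gamma)T\ge(\alpha_k(\beta)-27\gamma)T$. So it is good with probability at least $3\gamma$.

A trial therefore succeeds with probability at least $\gamma^2$. By Markov's inequality, aborting lowers this by at most $\gamma^2/2$. All trials fail with probability at most $\delta$. ∎

## 4 Lower Bounds

We now show that neither the trade-off nor the query complexity in Theorem 2 can be improved.

**Theorem 3.** *Fix $k\ge2$ and $\beta,\epsilon>0$. An algorithm that, on every instance, returns a $(\beta,\alpha_k(\beta)+\epsilon)$-bicriteria approximation with probability at least $1/2$ needs $\mathrm e^{\Omega(n)}$ queries.*

*Proof.* Fix a small $\gamma>0$. We give one random instance for each branch of $\alpha_k$. Both use a function
$$F(a,b)=\int_0^{u}\varphi(\min\{x,t(b)\})\,dx,\qquad u=a+b,$$
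where $a$ and $b$ are scaled counts of two kinds of pairs $(e,i)$ in a $k$-set. The resulting function is monotone and orthant submodular whenever the partial derivatives $F_a,F_b$ are nonnegative and nonincreasing in both variables.

*Hidden positions.* Up to scaling, this is the function of Chen [4]. Each element receives an independent uniform hidden position. Let $an$ and $bn$ count the selected elements in correct and incorrect positions. Take $\varphi(x)=(1-x)^q$, $t(b)=(b+\gamma)/q$ and $f=F$. With $\bar t=\min\{u,t(b)\}$,
$$F_a=(1-\bar t)^q,\qquad F_b=(1-u)(1-\bar t)^{q-1},$$
where $F_b=0$ at $u=1$. Both are continuous and nonnegative. Their monotonicity is immediate, except for that of $F_b$ in $b$ when $t(b)<u<1$. There, since $q\ge1/2$,
$$\partial_b\ln F_b=-\frac1{1-u}+\frac{1-q}{q(1-t(b))}\le0.$$

Set $T=F(1,0)\ge\varphi(\gamma/q)\ge1-2\gamma$, so that $\mathsf{opt}\le n$. By Hoeffding's inequality, a fixed $k$-set has $a\le u/k+\gamma$ except with probability $\mathrm e^{-2\gamma^2n}$. This condition is equivalent to $u\le t(b)$, and the value is then $(1-(1-u)^c)/c$.

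*Hidden set.* Let $O\subseteq V$ be a uniformly random set of size $r=\lfloor\gamma n/(2\ln(1/\gamma))\rfloor$. Let $ar$ and $br$ count the selected elements inside and outside $O$. Take $\varphi(x)=\mathrm e^{-x}$ and $t(b)=b+\gamma$. Then
$$F_a=\mathrm e^{-b-\min\{a,\gamma\}},\qquad F_b=(1-(a-\gamma)_+)F_a,$$
and both are nonnegative and nonincreasing. Set $T=1-\gamma$ and $f=\min\{F,T\}$. As $F(1,0)\ge\mathrm e^{-\gamma}\ge T$, we have $\mathsf{opt}\le r$.

We always have $F\ge1-\mathrm e^{-u}$, with equality if $a\le\gamma$. So a $k$-set with $u\ge\ln(1/\gamma)$ has value $T$. A fixed $k$-set with smaller $u$ has $\mathbb Ea\le\gamma/2$. By Hoeffding's inequality for sampling without replacement, it has $a\le\gamma$ except with probability $\mathrm e^{-\gamma^2r/2}$. Outside that exceptional event, its value is $\min\{1-\mathrm e^{-u},T\}$.

*Indistinguishability.* In both instances, $T$ is deterministic. Except with probability $\mathrm e^{-\Omega(n)}$, a fixed $k$-set takes a typical value that depends only on its size. Fix the algorithm's random bits and answer all queries with typical values. This fixes its $Q$ queries and its output.

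With probability at least $1-(Q+1)\mathrm e^{-\Omega(n)}$, all these $k$-sets take their typical values, and the real run is identical. If the output obeys the size bound, then $u\le\beta+\gamma$ for large $n$. On the instance for the smaller branch, its value is then at most
$$\alpha_k(\beta)+\gamma\le\frac{\alpha_k(\beta)+\gamma}{1-2\gamma}\,T<(\alpha_k(\beta)+\epsilon)\,T,$$
provided $\gamma$ is small enough. Success with probability $1/2$ thus requires $Q=\mathrm e^{\Omega(n)}$. ∎

**Theorem 4.** *Fix $\beta>0$ and $\alpha\in(0,1]$. An algorithm that, on every instance, returns a $(\beta,\alpha)$-bicriteria approximation with probability at least $1/2$ needs $\Omega(nk)$ queries.*

*Proof.* Let $\gamma=\alpha/(2\lceil\beta\rceil)$ and choose a pair $(e^*,i^*)$ uniformly. Set $T=1$ and
$$f(\mathbf x)=\min\{1,\ \gamma|\mathbf x|+\mathbb 1[\mathbf x(e^*)=i^*]\}.$$
This function is monotone and $k$-submodular, and $\mathsf{opt}=1$. Every valid output contains $(e^*,i^*)$.

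Fix the algorithm's random bits and answer each query with $\min\{1,\gamma|\mathbf x|\}$. An answer is wrong only if the query has size below $1/\gamma$ and contains the hidden pair. With $Q$ queries, the success probability is therefore at most $(Q/\gamma+\lceil\beta\rceil)/(nk)$. ∎

## 5 Conclusions

For monotone $\mathsf{kSC}$ and every $k\ge2$, the threshold utility ratio at size ratio $\beta$ is $\alpha_k(\beta)$. For any fixed positive ratio below it, $\Theta(nk)$ queries are necessary and sufficient. This answers the question of [11] and shows that no further constant improvement is possible in the value oracle model. It remains open whether a deterministic algorithm can attain the same curve with linearly many queries, and how far the dependence on $\epsilon$ can be reduced.
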